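\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{claim}{Claim}
\newenvironment{claimproof}{\noindent\textit{Proof. }}{\hfill$\blacksquare$\medskip}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\cnt}{\mathrm{cnt}}

\title{Nearly Tight Iteration Bounds for Local Search in
Single-Machine~Scheduling with Family Setup~Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider hill climbing for minimizing the makespan of $n$ jobs with deadlines on a single machine with sequence-dependent setup times between $t$ product types. Balzereit et al.\ showed that one improvement can be found in $k^{\min(k,t)}\cdot n^{\Oh(1)}$ time, both when it rearranges one window of $k$ consecutive jobs and when it rearranges many disjoint such windows. We bound the worst-case number of improvements and find that the two neighborhoods are far apart.
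For one window, and also for $k$ swaps or $k$ inserts, this number is $\Theta(k)^{t^2-\Theta(t)}\cdot n$, provided that $k$ and $t$ exceed absolute constants.
For many windows, it is $\Theta(n/t^2)^{t^2-\Theta(t)}$ for every $k\geq 4$ and $t\geq 18$.
The lower bounds assume $n\geq 300t^2k\log k$ and use large, asymmetric setup times that satisfy the triangle inequality. They need no complexity assumption and hold for every way of choosing the improvements. In particular, for every fixed $t\geq 22$, multi-window hill climbing with radius four can need asymptotically more iterations than the exact dynamic program has table entries.
\end{abstract}

\section{Introduction}
A machine that manufactures several kinds of products loses time whenever it is changed over from one kind to another. A production plan should keep these losses small and still finish every order on time. In the standard model of this situation, each of $n$ jobs has a processing time, a deadline, and one of $t$ product types, and a matrix gives the setup time between any two types. We look for an ordering of the jobs that meets all deadlines and ends as early as possible. The problem is NP-hard. It can be solved by a dynamic program with roughly $(n/t+1)^t$ table entries~\cite{MP89,B+24}, which is too slow for large instances even if $t$ is small.

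Balzereit, Gr\"uttemeier, Morawietz, Reinhardt, Windmann, and Wolf~\cite{B+24} therefore proposed parameterized local search: as long as there is a better schedule within distance $k$ of the current one, move to such a schedule. They considered four distances. With the \emph{swap distance} and the \emph{insert distance}, an iteration may exchange $k$ pairs of jobs or relocate $k$ jobs. With the \emph{window distance}, it may reorder $k$ consecutive jobs. With the \emph{multi-window distance}, it may reorder any number of disjoint windows of at most $k$ jobs each. For the first two distances, finding an improvement is W[1]-hard for $k$. For the last two, it takes $k^{\min(k,t)}\cdot n^{\Oh(1)}$ time, and this is the basis of their hill-climbing algorithms Win and MW.

These results concern a single iteration. One may hope that they extend to the whole search, so that a small radius and few types guarantee that a local optimum is reached quickly, at least if the improvements are chosen well. In this work, we show how far such an extension is possible.

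\paragraph{Related Work.}
For many local search problems, there are starting solutions from which every improving sequence to a local optimum has exponential length~\cite{SY91}. Heimann, Hoang, and Hougardy~\cite{HHH26} recently proved this for the \textsc{Traveling Salesperson Problem} with the 2-opt neighborhood. It also holds for constraint problems that dynamic programming solves in polynomial time, such as Boolean problems of pathwidth three~\cite{KV26} and problems over five values in which each variable occurs in at most two binary constraints (see~\cite{HHH26}). In scheduling, Rohwedder, Safari, and Vredeveld~\cite{RSV24} constructed exponentially long improving sequences of $k$-swaps on parallel machines. The constructions in~\cite{HHH26,KV26} are chains of gadgets in which each gadget makes the next one run twice, and ours follow this pattern. There, however, every gadget has its own weights. With $t$ types, only $t(t-1)$ setup times are available, however large $n$ is.

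Closest to our question is the work of Ganian, Hoang, Komusiewicz, and Morawietz~\cite{GHKM26}, who study the parameterized complexity of computing a whole improving sequence. For subset problems in which a move exchanges a constant number of elements, they show fixed-parameter tractability for the number of distinct weights, using the weight reduction of Frank and Tardos~\cite{FT87}. Our upper bound for the window, swap, and insert distances is an explicit version of their argument. Our lower bounds use two further known ideas. The first is to store a value as a rotation of a cycle, as in the transformation of Noon and Bean~\cite{NB93}. The second is binary counting with the digits $0$, $1$, and $2$~\cite{CK77}. We are not aware of earlier lower bounds in terms of $t$ on the number of iterations for any of the four distances.

\paragraph{Our Contribution.}
For all four distances, we determine the worst-case number of iterations up to a constant factor in the base and an $\Oh(t)$ term in the exponent. Table~\ref{tab:results} gives the bounds and the parameter ranges in which they hold. The main results are the lower bounds. They hold for every choice of improvements, even if all jobs have the same processing time and the search starts with the jobs sorted by deadline.

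\begin{table}[t]
\caption{Worst-case number of hill-climbing iterations for $n$ jobs, $t$ types, and radius $k$. The upper bounds hold for all $k\geq1$ and $t\geq 2$. The lower bounds assume $n\geq 300t^2k\log k$ and the conditions in the last row.}
\label{tab:results}
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lcc}
\toprule
 & window, swap, insert & multi-window\\
\midrule
upper bound & $(8k+1)^{t(t-1)}\cdot n$ & $t^2\bigl(3+3n/(t-1)^2\bigr)^{(t-1)^2}$\\
lower bound & $(k/10^6)^{(t-72)^2}\cdot n$ & $\frac12\bigl(n/(300t^2)\bigr)^{(t-17)^2}$\\
conditions & $k\geq 10^6$, $t\geq 75$ & $k\geq 4$, $t\geq 18$\\
\bottomrule
\end{tabular}
\end{center}
\end{table}

For the window distance, the whole search is thus fixed-parameter tractable for $k+t$. The factor $k^t$ for one iteration, however, necessarily grows to $k^{(1-o(1))t^2}$. For the multi-window distance, no such extension is possible. Already for $k=4$, the radius with which MW starts, the number of iterations can be a polynomial in $n$ of degree $(t-17)^2$, whereas the exact dynamic program has degree about $t$. The lower bounds need setup times with many digits, since the number of iterations never exceeds $n$ times the largest setup time. We have not optimized the constants.

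\section{Preliminaries}
For integers $a$ and $b$, we write $[a,b]$ for the set of integers from $a$ to $b$. Logarithms are to base two, and $\circ$ denotes concatenation. We use the model of Balzereit et al.~\cite{B+24}.

\begin{definition}
A \emph{job} has a processing time in $\mathbb{N}_0$, a deadline in $\mathbb{N}_0$, and a type from a finite set $\mathcal{T}$. A \emph{setup mapping} is a function $\ell\colon\mathcal{T}\times\mathcal{T}\to\mathbb{N}_0$ that satisfies the triangle inequality and $\ell(\tau,\tau)=0$ for all $\tau\in\mathcal{T}$.
\end{definition}

A \emph{schedule} $\pi$ is an ordering of the jobs. The jobs are processed in this order from time zero, and a setup of length $\ell(\tau,\tau')$ takes place whenever a job of type $\tau'$ directly follows a job of type $\tau$. The \emph{makespan} is the completion time of the last job. A schedule is \emph{feasible} if no job completes after its deadline.

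\begin{quote}
\textsc{Makespan Minimization (MM)}\\
\textbf{Input:} Jobs $J$ and a setup mapping $\ell$.\\
\textbf{Task:} Find an \emph{optimal} schedule, that is, a feasible schedule of smallest makespan.
\end{quote}

Numbers are encoded in binary, and $|I|$ is the size of an instance $I$.

\paragraph{Distances.}
Two schedules have \emph{window distance} at most $k$ if they agree outside some interval of at most $k$ positions. They have \emph{multi-window distance} at most $k$ if the positions can be partitioned into intervals of length at most $k$, called \emph{windows}, such that each window holds the same set of jobs in both schedules. A \emph{swap} exchanges two jobs, and an \emph{insert} removes one job and puts it back at another place. The \emph{swap distance} (\emph{insert distance}) is the least number of swaps (inserts) that turns one schedule into the other.

\paragraph{Hill Climbing.}
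A schedule is \emph{better} than a feasible schedule $\pi$ if it is feasible and has a smaller makespan. Let $\delta$ be one of the four distances. A \emph{hill-climbing algorithm} for $\delta$ with radius $k$ starts from a given feasible schedule. In each \emph{iteration}, it moves to a better schedule within distance $k$, and it stops when there is none. Our lower bounds have the following form.

\begin{definition}\label{def:force}
An instance of MM \emph{forces $N$ iterations} for $\delta$ and $k$ if
\begin{enumerate}
\item[$a)$] its deadlines are distinct, and the schedule $\pi_0$ that sorts the jobs by deadline is feasible,
\item[$b)$] every feasible schedule that is not optimal has a better schedule within $\delta$-distance $k$, and
\item[$c)$] every sequence of feasible schedules from $\pi_0$ to an optimal schedule, in which consecutive schedules have $\delta$-distance at most $k$ or swap distance one, has at least $N$ steps.
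\end{enumerate}
\end{definition}

On such an instance, every hill-climbing algorithm that starts from $\pi_0$ performs at least $N$ iterations. Note that $c)$ also covers sequences in which the makespan sometimes increases.

\section{Upper Bounds on the Number of Iterations}\label{sec:upper}
Both upper bounds rest on the fact that the makespan depends only on how often each changeover occurs. For a schedule $\pi$ and distinct types $\tau$ and $\tau'$, let $\cnt(\pi)_{\tau,\tau'}$ be the number of times that a job of type $\tau'$ directly follows a job of type $\tau$. The vector $\cnt(\pi)$ has $t(t-1)$ entries, whose sum is less than $n$. The makespan is the total processing time plus the inner product $\langle\ell,\cnt(\pi)\rangle$.

\begin{theorem}\label{thm:upper}
Let $t\geq 2$ and $k\geq 1$. Let $\pi_0,\dots,\pi_N$ be schedules with strictly decreasing makespans for an instance with at most $n$ jobs and at most $t$ types.
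\begin{enumerate}
\item[$a)$] We have $N\leq t^2\bigl(3+3n/(t-1)^2\bigr)^{(t-1)^2}$.
\item[$b)$] If any two consecutive schedules have window, swap, or insert distance at most $k$, then $N\leq(8k+1)^{t(t-1)}\cdot n$.
\end{enumerate}
\end{theorem}

\begin{proof}
We first show $a)$. Fix a type $\tau_0$. Suppose that we know the first and the last type of a schedule $\pi$ and the $E:=(t-1)^2$ entries $\cnt(\pi)_{\tau,\tau'}$ with $\tau\neq\tau_0$. Every type $\tau\neq\tau_0$ is entered as often as it is left, where the start of the schedule counts as entering and the end as leaving. This equation determines $\cnt(\pi)_{\tau_0,\tau}$. Hence, there are at most $t^2\binom{n+E}{E}\leq t^2(3+3n/E)^E$ different makespans.

For $b)$, we follow the idea of Ganian et al.~\cite{GHKM26} and replace the setup times by small numbers under which every step still improves. Let $v_i:=\cnt(\pi_{i-1})-\cnt(\pi_i)$. Reordering a window replaces at most $k+1$ pairs of consecutive jobs, a swap replaces at most four, and an insert replaces at most three. Thus, $\|v_i\|_1\leq 8k$. The polyhedron
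\[
\{y\in\mathbb{R}^{t(t-1)} \mid y\geq 0 \text{ and } \langle y,v_i\rangle\geq 1 \text{ for all } i\in[1,N]\}
\]
contains $\ell$ and contains no line, so it has a vertex $y$. This vertex solves a nonsingular system whose rows are vectors $v_i$ or unit vectors and whose right-hand sides are $0$ or $1$. By Cramer's rule, each entry of $y$ is a quotient of two integer determinants, and every row in the numerator has $1$-norm at most $8k+1$. Hence, no entry of $y$ exceeds $(8k+1)^{t(t-1)}$, and
\[
N\leq\sum_{i=1}^N\langle y,v_i\rangle\leq\langle y,\cnt(\pi_0)\rangle\leq(8k+1)^{t(t-1)}\cdot n.\qedhere
\]
\end{proof}

\section{Encoding Counters in Schedules}\label{sec:counter}
In this section, we construct the instances for both lower bounds. We first describe two kinds of gadgets. We then assemble them into an instance and characterize its feasible schedules.

Intuitively, a schedule stores digits $\lambda_m,\dots,\lambda_1\in\{0,1,2\}$, and digit $j$ causes a setup time of $\lambda_j(2^j-1)$ plus a constant. Taking one from digit $j$ and adding two to digit $j-1$ then saves one unit of time. If every digit had its own setup time, there would be fewer than $t^2$ digits. Instead, we let $\log Q$ digits share one setup time, which occurs up to $2Q$ times per digit. This yields about $t^2\log Q$ digits and $Q^{t^2}$ steps. It must then be impossible to remove the occurrences one at a time. We therefore store each digit in a \emph{rod}, a long sequence of short blocks that can change only all at once. Between two rods, a \emph{cell} prevents the counter from skipping steps.

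There are two variants: the \emph{parallel counter} for the multi-window distance and the \emph{sequential counter} for the other distances. We set $r:=3$ in the parallel counter and $r:=21$ in the sequential counter. Both depend on positive integers $D$, $g$, $L$, and $R$, where $L\geq2$ and $g\geq 2$. We set $Q:=2^g$ and $m:=Dg$.

\paragraph{Rods.}
Some of the types are \emph{charge types}. We fix $D+1$ different ordered pairs of distinct charge types and give them the \emph{weights} $0,Q^0,Q^1,\dots,Q^{D-1}$. All other pairs of types have weight $0$. We denote the weight of a pair by $w(\tau,\tau')$.

In addition, the rods use $3r$ types $x_s$, $y_s$, and $z_s$ for $s\in[0,r-1]$. We compute with these indices modulo $r$. For charge types $u$ and $v$, we define three sequences of types:
\begin{itemize}
\item $Z(s)$ is $(z_s,z_{s+1},\dots,z_{s-1})$,
\item $X_u(s)$ is $(x_s,x_{s+1},\dots,x_{s-1})$ with $u$ inserted directly after $x_{r-1}$, and
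\item $Y_v(s)$ is $(y_s,y_{s+1},\dots,y_{s-1})$ with $v$ inserted directly before $y_0$.
\end{itemize}
Observe that $u$ and $v$ are consecutive in $X_u(s)\circ Y_v(s)$ if and only if $s=0$. For $r=3$ and $s=0,1,2$, these concatenations are
\[
x_0\,x_1\,x_2\,u\mid v\,y_0\,y_1\,y_2,\qquad
x_1\,x_2\,u\,x_0\mid y_1\,y_2\,v\,y_0,\qquad
x_2\,u\,x_0\,x_1\mid y_2\,v\,y_0\,y_1.
\]

Let $j\in[1,m]$. Write $j=eg+f$ with $e\in[0,D-1]$ and $f\in[1,g]$, and let $q_j:=2^{f+1}$. For each $i\in[0,rq_j-1]$, \emph{rod $j$} has a pair $(u_i,v_i)$, which is one of the $D+1$ fixed pairs. In \emph{state} $s\in[0,r-1]$, the rod is the concatenation of
\[
Z(s+i)\circ X_{u_i}(s+i)\circ Y_{v_i}(s+i)\qquad\text{for } i=0,\dots,rq_j-1,
\]
followed by $Z(s)$. Each of these sequences $Z$, $X$, and $Y$ is a \emph{block}. The \emph{digit} of state $s$ is $\lambda:=s\bmod 3$.

It remains to choose the pairs. In state $s$, the types $u_i$ and $v_i$ are consecutive exactly for the $q_j$ indices $i$ with $s+i\equiv 0\pmod r$. These index sets are disjoint for different states. Among the indices of a state with digit $\lambda$, we give the pair of weight $Q^e$ to $\lambda2^f$ indices, the pair of weight $1$ to $2-\lambda$ further indices, and the pair of weight $0$ to the rest. The weights of the consecutive pairs of rod $j$ then sum to
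\begin{equation}\label{eq:rodcost}
\lambda 2^fQ^e+2-\lambda=\lambda(2^j-1)+2.
\end{equation}
Rod $j$ has length $rq_j(3r+2)+r\leq 3r(r+1)q_j$. Moreover, $q_j\leq 2Q$ and $\sum_{j=1}^m q_j<4DQ$.

\paragraph{Cells.}
Each cell is a single block. It consists of one or three \emph{rings}, where a ring is a set of jobs together with a cyclic order of their types. In \emph{state} $\theta$, the cell has the type sequence $C(\theta)$. We also specify which rod states may precede and follow each cell state, and which rod states are \emph{top states}.

In the parallel counter, a cell has three rings. For $i\in[1,3]$, ring $i$ has $L-1$ jobs of type $a_i$ and one job of type $a_i'$. Let $A_i:=(a_i,\dots,a_i,a_i')$, and let $\bar A_i$ be its reverse. The six states are given in Table~\ref{tab:cell}, and we compute with them modulo $6$. The state of a rod equals its digit. The rod before a cell must have the left digit given in the table, and the rod after it must have the right digit. The only top state is $1$.

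\begin{table}[t]
\caption{The cell of the parallel counter. The last row is used in the proof of Theorem~\ref{thm:mw}.}
\label{tab:cell}
\begin{center}
\begin{tabular}{lcccccc}
\toprule
state $\theta$ & 0&1&2&3&4&5\\
\midrule
$C(\theta)$ & $A_1A_2A_3$ & $\bar A_2\bar A_1\bar A_3$ & $A_2A_3A_1$ & $\bar A_3\bar A_2\bar A_1$ & $A_3A_1A_2$ & $\bar A_1\bar A_3\bar A_2$\\
left digit &1&1&1&0&0&2\\
right digit &2&1&0&2&1&0\\
$\eta(\theta)$ &2&1&0&1&0&1\\
\bottomrule
\end{tabular}
\end{center}
\end{table}

In the sequential counter, a cell is one ring with $L$ jobs of each of the types $b_0,\dots,b_6$, in this cyclic order. Its states are $\theta\in[0,6]$, and we compute with them modulo $7$. The sequence $C(\theta)$ consists of $L$ times $b_\theta$, then $L$ times $b_{\theta+1}$, and so on. Write a rod state as $s=3\sigma+\lambda$ with $\sigma\in[0,6]$ and digit $\lambda$. It may follow cell state $\theta$ if $\theta=\sigma$, and it may precede cell state $\theta$ if $\theta\equiv2\sigma+\lambda\pmod 7$. It is a top state if $\sigma=0$.

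In both counters, the state of a cell is determined by its first type, by its last type, and also by the states of the two adjacent rods.

\paragraph{The Instance.}
A \emph{register} starts with a block that consists of one job of a new type $\#$. This block is followed by
\[
\text{rod } m,\ \text{cell } m-1,\ \text{rod } m-1,\ \dots,\ \text{cell } 1,\ \text{rod } 1.
\]
The instance consists of $R$ registers in a row. All rods and all cells use the same types. Thus, apart from the charge types, the parallel counter has $9+6+1=16$ types and the sequential counter has $63+7+1=71$ types. A block has the same multiset of types in every state, and we create one job for each member of this multiset.

A \emph{configuration} $\gamma$ assigns states to all rods and cells such that adjacent states fit together as specified above and rod $m$ of every register is in a top state. Within a register, we write $\lambda_j$ for the digit of rod $j$ and $\theta_j$ for the state of cell $j$. The \emph{cost} $F(\gamma)$ is the sum of $\lambda_j(2^j-1)+2$ over all rods. A schedule \emph{represents} $\gamma$ if it processes the blocks one after another in the order above and has the type sequence given by $\gamma$. In the \emph{initial configuration} $\gamma_0$, the digits $\lambda_m,\lambda_{m-1},\dots$ of each register are $1,2,0,2,0,\dots$ in the parallel counter and $2,0,0,0,\dots$ in the sequential counter. These digits determine all states.

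To define the setup times, we call the following pairs of types \emph{allowed}.
\begin{enumerate}
\item Inside the blocks of a rod: $(z_s,z_{s+1})$ for all $s$; $(x_s,x_{s+1})$ and $(y_s,y_{s+1})$ for $s\neq r-1$; and $(x_{r-1},u)$, $(u,x_0)$, $(y_{r-1},u)$, and $(u,y_0)$ for every charge type $u$.
\item Between the blocks of a rod: $(z_{s-1},x_s)$ and $(y_{s-1},z_{s+1})$ for all $s$; $(x_{s-1},y_s)$ for $s\neq0$; and all pairs of distinct charge types.
\item Between the rings of a cell of the parallel counter: $(a_1',a_2)$, $(a_2',a_3)$, $(a_3',a_1)$, and the reverses of these three pairs.
\item Between rods and cells: $z_{s-1}$ followed by the first type of $C(\theta)$ if $s$ may precede $\theta$, and the last type of $C(\theta)$ followed by $z_s$ if $s$ may follow $\theta$.
\item At the ends of a register: $(\#,z_s)$ for every top state $s$, and $(z_s,\#)$ for all $s$.
\end{enumerate}
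The \emph{class} $\kappa(\tau,\tau')$ of a pair is $0$ if $\tau=\tau'$. It is $2$ if $\tau'$ is the cyclic successor of $\tau$ in a ring of a cell, it is $3$ if the pair is allowed, and it is $4$ otherwise. With $H:=F(\gamma_0)+Q^D$, we set
\[
\ell(\tau,\tau'):=H\cdot\kappa(\tau,\tau')+w(\tau,\tau').
\]
All setup times between distinct types lie in $[2H,4H]$, so the triangle inequality holds.

Next, we partition the jobs into \emph{groups}. Each ring of a cell is a group, and every job outside the cells is a group of its own. Let $G$ be the number of groups, let $G'$ be the sum of the numbers of types in the groups, and set
\[
K:=3(G-1)+2(G'-G)\qquad\text{and}\qquad S:=HK+F(\gamma_0).
\]
Every job has processing time $S+1$. If a block ends at position $p$, then its jobs have deadline $p(S+1)+S$.

\paragraph{The Feasible Schedules.}
The deadlines keep the blocks in place, and the budget $S$ for the setups rules out all unintended orders inside the blocks.

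\begin{proposition}\label{prop:feasible}
A schedule is feasible if and only if it represents a configuration $\gamma$ with $F(\gamma)\leq F(\gamma_0)$. Its total setup time is then $HK+F(\gamma)$. Two feasible schedules with swap distance one represent the same configuration.
\end{proposition}

\begin{proof}
In a schedule that represents $\gamma$, the classes of the consecutive pairs sum to $K$. By~\eqref{eq:rodcost}, their weights sum to $F(\gamma)$. If $F(\gamma)\leq F(\gamma_0)$, then the total setup time is at most $S$, and all deadlines are met.

Conversely, let $\pi$ be feasible. A job at a position larger than $p$ completes after time $p(S+1)+S$. Hence, $\pi$ processes the blocks one after another in the intended order. Since the last job meets its deadline, the total setup time is at most $S<H(K+1)$. Thus, the classes sum to at most $K$.

Distinct groups in the same block or in adjacent blocks share no type, and two cells are never adjacent. Therefore, two consecutive jobs from different groups form a pair of class at least $3$. It follows that the first job of every group, except for the first job of $\pi$, is entered with class at least $3$. The first job of each further type in a group is entered with class at least $2$. These bounds already sum to $K$. Thus, they are all tight, and all other jobs are entered with class $0$. Consequently, every group is contiguous, a ring is processed type by type in its cyclic order, and all pairs between consecutive groups are allowed.

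Consider a cell. In the sequential counter, we have just shown that it has the form $C(\theta)$. In the parallel counter, each of the six types has exactly one allowed successor in another ring. The first type thus determines the whole type sequence, which is one of the six in Table~\ref{tab:cell}.

Now consider a rod. The allowed pairs among the types of one block form a single directed cycle, so the block is a rotation of this cycle. Every $X$-block follows a $Z$-block, and every $Y$-block precedes a $Z$-block. No allowed pair joins a type $z_s$ with a charge type. Hence, no $X$-block starts with its charge type and no $Y$-block ends with its charge type. The blocks therefore have the forms $Z(s)$, $X_u(s)$, and $Y_v(s)$.

Suppose that $Y_v(s')$ follows $X_u(s)$. If $s\neq 0$, then $X_u(s)$ ends with $x_{s-1}\neq x_{r-1}$, whose only allowed successor in the $Y$-block is $y_s$. If $s=0$, then $X_u(s)$ ends with $u$, whose allowed successors in the $Y$-block are $v$ and $y_0$, and no $Y_v(s')$ starts with $y_0$. In both cases, $s'=s$. Moreover, within the rod, $Z(s)$ can be followed only by $X_u(s)$, and $Y_v(s)$ only by $Z(s+1)$. Thus, the whole rod is in the state given by its first block.

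By the last two items in the list of allowed pairs, the states form a configuration $\gamma$. The bound $HK+F(\gamma)\leq S$ gives $F(\gamma)\leq F(\gamma_0)$.

Finally, two different configurations differ in the state of some rod. Their type sequences then differ at all $r\geq3$ positions of the first block of this rod, whereas a swap changes only two positions.
\end{proof}

Fix a schedule $\pi_0$ that represents $\gamma_0$. To obtain Property~$a)$ of Definition~\ref{def:force}, we multiply all processing times, setup times, and deadlines by the number of jobs, and then add $i-1$ to the deadline of the $i$th job of $\pi_0$. The deadlines now increase strictly along $\pi_0$. All completion times are multiples of the number of jobs, so neither the set of feasible schedules nor the order of their makespans changes. We ignore this modification from now on.

\section{Multi-Window Distance}\label{sec:mw}
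A multi-window step can change a rod of any length, since each block of the rod fits into a window of its own. We may therefore let $Q$ grow linearly with $n$. A cell, in contrast, is slightly too long for one window, and so it can move only to a neighboring state.

\begin{theorem}\label{thm:mw}
Let $k\geq4$, $t\geq18$, and $n\geq300t^2k\log k$. There is an instance of MM with at most $n$ jobs, at most $t$ types, and equal processing times that forces
\[
\frac12\left(\frac{n}{300t^2}\right)^{(t-17)^2}
\]
iterations for the multi-window distance and radius $k$.
\end{theorem}

\begin{proof}
We use the parallel counter with $R:=1$, $L:=\lfloor k/2\rfloor$, and $D:=(t-17)^2$. Note that $2L\leq k<3L$. With $t-16$ charge types, there are $(t-16)(t-17)\geq D+1$ ordered pairs, as required. Let $Q=2^g$ be the largest power of two with $Q\leq n/(150t^2)$. Then $Q>n/(300t^2)\geq k\log k\geq 8$. Since $x/\log x$ is increasing for $x\geq 3$, we get $Q/g\geq k\log k/\log(k\log k)\geq k/2$. The rods have fewer than $36\cdot4DQ$ jobs in total, and there are at most $3Lm\leq2kDg\leq4DQ$ other jobs. Hence, the instance has at most $148DQ\leq n$ jobs.

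We call the configuration with $(\lambda_m,\lambda_{m-1},\dots)=(1,0,1,0,\dots)$ \emph{final}, and we call the cell states $2$, $4$, and $5$ \emph{carry states}. Table~\ref{tab:cell} shows what happens when a cell passes from $\theta$ to $\theta+1$:
\begin{enumerate}
\item[(i)] The right digit decreases by one modulo $3$.
\item[(ii)] If $\theta$ is a carry state, then the left digit decreases by one modulo $3$, and $\eta$ increases by one.
\item[(iii)] Otherwise, the left digit stays the same, and $\eta$ decreases by one.
\end{enumerate}
We first show that the search cannot get stuck early.

\begin{claim}\label{cl:mwimprove}
Every feasible schedule whose configuration is not final has a better schedule within multi-window distance $k$.
\end{claim}
\begin{claimproof}
The carry states have the digit pairs $(1,0)$, $(0,1)$, and $(2,0)$. Since $\lambda_m=1$, only the final configuration has all cells in carry states. Let $i$ be the smallest index such that $\theta_i$ is not a carry state. We increase $\theta_1,\dots,\theta_i$ by one modulo $6$ and decrease $\lambda_1,\dots,\lambda_i$ by one modulo $3$. By (i)--(iii), the result is a configuration.

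Before the change, $\theta_i\in\{0,1,3\}$ and thus $\lambda_i\in\{1,2\}$. As all cells with a smaller index are in carry states, the digits $\lambda_{i-1},\lambda_{i-2},\dots$ are $0,1,0,1,\dots$. Hence, the digits with index $i,i-2,\dots$ drop by one, and those with index $i-1,i-3,\dots$ rise by two. A drop at $j>1$ together with the rise at $j-1$ changes the cost by $-(2^j-1)+2(2^{j-1}-1)=-1$. A drop at $j=1$ also changes it by $-1$. The cost therefore decreases, and by Proposition~\ref{prop:feasible}, every schedule that represents the new configuration is better.

Each block outside the cells has at most $4\leq k$ jobs and serves as one window. In a changed cell, two adjacent rings exchange their places, and the third ring keeps its set of positions. Such a cell splits into two windows with $2L\leq k$ and $L$ jobs. In an unchanged cell, each ring is a window.
\end{claimproof}

All schedules that represent the final configuration have the same makespan. By Claim~\ref{cl:mwimprove}, they are exactly the optimal schedules, and Property~$b)$ holds. We next show that there are no shortcuts. Let $\pi$ and $\pi'$ be feasible schedules with multi-window distance at most $k$. We mark the quantities that belong to $\pi'$ with a prime.

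\begin{claim}\label{cl:slow}
For each $j\in[1,m-1]$, there is an $\varepsilon_j\in\{-1,0,1\}$ with $\theta_j'\equiv\theta_j+\varepsilon_j\pmod 6$.
\end{claim}
\begin{claimproof}
The six states correspond to the six orders of the rings, and the two exchanges of adjacent rings lead from $\theta$ to $\theta-1$ and $\theta+1$. Thus, if the claim fails for cell $j$, then some ring is first in one schedule and last in the other. Since $3L>k$, some window ends after exactly $p$ jobs of the cell, where $0<p<3L$. The first $p$ jobs of the cell then form the same set in both schedules. However, this set contains $\min(p,L)$ jobs of the ring in one schedule and $\max(0,p-2L)$ in the other. These numbers differ, a contradiction.
\end{claimproof}

To measure progress, we define $h_m:=0$ and $h_j:=2h_{j+1}+\eta(\theta_j)$ for $j\in[1,m-1]$.

\begin{claim}\label{cl:progress}
We have $|h_1'-h_1|\leq1$.
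\end{claim}
\begin{claimproof}
Set $\varepsilon_m:=0$. By (i) and $\lambda_m=\lambda'_m=1$, we have $\lambda_j'\equiv\lambda_j-\varepsilon_j\pmod3$ for all $j\in[1,m]$. Thus, $\varepsilon_{j+1}$ is determined by the change of the left digit of cell $j$. We show that
\[
\eta(\theta_j')-\eta(\theta_j)=2\varepsilon_{j+1}-\varepsilon_j\qquad\text{for all } j\in[1,m-1].
\]
If $\varepsilon_j=0$, then $\varepsilon_{j+1}=0$, and both sides are $0$. If $\varepsilon_j=1$ and $\theta_j$ is a carry state, then (ii) gives $\varepsilon_{j+1}=1$, and both sides are $1$. If $\varepsilon_j=1$ and $\theta_j$ is not a carry state, then (iii) gives $\varepsilon_{j+1}=0$, and both sides are $-1$. The case $\varepsilon_j=-1$ follows by exchanging the roles of $\pi$ and $\pi'$. Downward induction on $j$ now yields $h_j'-h_j=-\varepsilon_j$.
\end{claimproof}

By Proposition~\ref{prop:feasible}, a single swap between feasible schedules does not change $h_1$. In the initial configuration, $\theta_{m-1}=0$, so $h_{m-1}=2$ and $h_1\geq2^{m-1}$. In the final configuration, every cell is in state $2$ or $4$, so $h_1=0$. Hence, every sequence as in Property~$c)$ has at least $2^{m-1}=Q^D/2$ steps. The theorem follows from $Q>n/(300t^2)$.
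\end{proof}

\section{Window, Swap, and Insert Distance}\label{sec:win}
For the remaining distances, a step has to pay for every job of a rod that it changes. This limits $Q$ to $\Oh(k)$. Moreover, a carry can no longer pass through many digits at once. The sequential counter moves a carry by one digit per step, and its cells store remainders modulo $7$ that expose any attempt to drop a carry.

\begin{theorem}\label{thm:win}
Let $\delta$ be the window, swap, or insert distance, and let $k\geq10^6$, $t\geq75$, and $n\geq300t^2k\log k$. There is an instance of MM with at most $n$ jobs, at most $t$ types, and equal processing times that forces
\[
\left(\frac{k}{10^6}\right)^{(t-72)^2}\cdot n
\]
iterations for $\delta$ and $k$.
\end{theorem}

\begin{proof}
We use the sequential counter with $D:=(t-72)^2+2$. With $t-71$ charge types, there are $(t-71)(t-72)\geq D+1$ ordered pairs. Let $(\alpha,\beta)$ be $(7,14)$ for the window distance, $(6,7)$ for the swap distance, and $(1,2)$ for the insert distance. We set $L:=\lfloor k/\beta\rfloor+1$, so that
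\[
\beta L>k\qquad\text{and}\qquad\alpha L\leq 6k/7+7.
\]
Let $Q=2^g$ be the largest power of two with $Q\leq k/40000$. Any two rods together have at most $2\cdot1386\cdot2Q\leq k/7-7$ jobs. A register has at most $1386\cdot4DQ+7Lm\leq8Dk\log k$ jobs. We take $R:=\lfloor n/(8Dk\log k)\rfloor$ registers. Since $D\leq t^2$, we have $R\geq1$ and thus $R\geq n/(16Dk\log k)$.

For each register, we define $h_m:=0$ and $h_j:=2h_{j+1}+\lambda_{j+1}$ for $j\in[1,m-1]$. The conditions on a configuration say exactly that cell $j$ is in state $h_j\bmod7$ and rod $j$ is in state $3(h_j\bmod7)+\lambda_j$. Hence, every choice of digits gives exactly one configuration. We call the configuration in which all digits are zero \emph{final}.

\begin{claim}\label{cl:winimprove}
Every feasible schedule whose configuration is not final has a better schedule within $\delta$-distance $k$.
\end{claim}
\begin{claimproof}
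Choose a register with a nonzero digit, and let $i$ be the smallest index with $\lambda_i>0$. We decrease $\lambda_i$ by one and, if $i>1$, raise $\lambda_{i-1}$ from $0$ to $2$. This lowers the cost by one, so by Proposition~\ref{prop:feasible} it yields a better schedule.

If $i=1$, then only rod $1$ changes. If $i>1$, then $h_{i-1}$ decreases by one and all other values $h_j$ stay the same. Thus, only the consecutive gadgets rod $i$, cell $i-1$, and rod $i-1$ change. In the cell, the last $L$ jobs move to the front. This takes a window of $7L$ jobs or $L$ inserts. It can also be done with $6L$ swaps, as the permutation consists of $L$ cycles of length seven. For each of the three distances, reordering the rods adds at most their number of jobs. The distance is therefore at most $\alpha L+k/7-7\leq k$.
\end{claimproof}

As before, the optimal schedules are exactly those that represent the final configuration, and Property~$b)$ holds. Now let $\pi$ and $\pi'$ be feasible schedules with $\delta$-distance at most $k$.

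\begin{claim}\label{cl:onecell}
At most one cell of the instance has different states in $\pi$ and $\pi'$.
\end{claim}
\begin{claimproof}
Assume that two cells change. A changed cell has a different type at each of its $7L$ positions. Thus, the window distance is at least $14L$ and the swap distance is at least $7L$. Moreover, in a changed cell, there are two types whose jobs appear in opposite orders in $\pi$ and $\pi'$. Jobs that are never moved by an insert keep their relative order, so all $L$ jobs of one of these types in the cell must be moved. Hence, the insert distance is at least $2L$. In each case, the distance is at least $\beta L>k$, a contradiction.
\end{claimproof}

\begin{claim}\label{cl:winprogress}
The sum of $h_1$ over all registers differs by at most $2$ between $\pi$ and $\pi'$.
\end{claim}
\begin{claimproof}
Fix a register and let $\Delta_j:=|h_j'-h_j|$. We have $\Delta_m=0$ and $\Delta_j\leq2\Delta_{j+1}+2$. If cell $j$ is unchanged, then $\Delta_j$ is a multiple of $7$, and so $\Delta_{j+1}\leq2$ implies $\Delta_j=0$. Thus, $\Delta_1=0$ in every register without a changed cell. By Claim~\ref{cl:onecell}, there is at most one other register, and it has a single changed cell $i$. There, we obtain in turn $\Delta_j=0$ for $j>i$, then $\Delta_i\leq2$, and then $\Delta_j=0$ for $j<i$.
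\end{claimproof}

Again, a single swap between feasible schedules does not change this sum. The sum is $R\cdot2^{m-1}$ in the initial configuration and $0$ in the final one. Hence, the number of steps of any sequence as in Property~$c)$ is at least
\[
R\cdot2^{m-2}\geq\frac{Q^2}{64k\log k}\cdot\frac{Q^{D-2}}{D}\cdot n.
\]
Since $Q>k/80000$ and $k\geq50000\log k$, the first factor is at least $10^{-7}$. Since $Q\geq12k/10^6$, and since $D\geq11$ implies $12^{D-2}\geq10^7D$, the second factor is at least $10^7(k/10^6)^{D-2}$. This gives the stated bound.
\end{proof}

\section{Consequences for the Hill-Climbing Algorithms}
We now relate our bounds to the algorithms of Balzereit et al.~\cite{B+24}.

\paragraph{Total Running Time.}
By~\cite[Theorem~3]{B+24}, a better schedule within window distance $k$ of a feasible schedule can be found in $k^{\min(k,t)}\cdot|I|^{\Oh(1)}$ time if one exists. Together with our results, this gives the following.

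\begin{corollary}
Let $\varepsilon>0$ and let $f$ be any function.
\begin{enumerate}
\item[$a)$] For the window distance and $k\geq2$, some hill-climbing algorithm runs in $k^{\Oh(t^2)}\cdot|I|^{\Oh(1)}$ time, but none runs in $f(t)\cdot k^{(1-\varepsilon)t^2}\cdot|I|^{\Oh(1)}$ time.
\item[$b)$] For the multi-window distance and any fixed $k\geq4$, no hill-climbing algorithm runs in $f(t)\cdot|I|^{(1-\varepsilon)t^2}$ time.
\end{enumerate}
\end{corollary}

\begin{proof}
The algorithm in $a)$ follows from Theorem~\ref{thm:upper}~$b)$. For fixed $t$, all numbers in our instances have $\Oh(\log n)$ bits, so $|I|=\Oh(n\log n)$. Fix a sufficiently large $t$. For the lower bound in $a)$, apply Theorem~\ref{thm:win} with $n:=\lceil300t^2k\log k\rceil$ and let $k$ tend to infinity. For $b)$, apply Theorem~\ref{thm:mw} and let $n$ tend to infinity.
\end{proof}

\paragraph{Varying Radius and Additional Swaps.}
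The algorithms Win and MW start with radius four. They raise the radius by one whenever no better schedule exists, and they return to four after each improvement. The variants Win+Swap and MW+Swap first try a single swap. One of the proposed starting solutions, called DD, sorts the jobs by deadline. Once the current schedule is feasible, all four algorithms move only to feasible schedules.

Consider an instance that forces $N$ iterations for the respective distance and a radius $k\geq4$. By Property~$a)$, DD is the schedule $\pi_0$. By Property~$b)$, the radius does not exceed $k$ before an optimal schedule is reached. By Property~$c)$, this takes at least $N$ iterations, with or without single swaps. Thus, Theorem~\ref{thm:mw} applies to MW and MW+Swap, and Theorem~\ref{thm:win} applies to Win and Win+Swap.

\paragraph{Comparison with the Exact Algorithm.}
Applied to the whole job set, the dynamic program in~\cite[Proposition~2]{B+24} solves MM with $\Oh(n^t)$ table entries for fixed $t$. We have $(t-17)^2>t$ for all $t\geq22$. For these $t$, on the instances of Theorem~\ref{thm:mw} with $k=4$, MW started from DD performs asymptotically more iterations than the exact algorithm has table entries, and it does so before raising its radius for the first time.

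\section{Conclusion}
The window and multi-window neighborhoods can be searched within the same time bound, but hill climbing behaves very differently on them. For fixed $k$ and $t$, window search reaches a local optimum after linearly many iterations. Multi-window search has a stronger optimality guarantee, and for $k\geq 4$ and $t\geq 18$ the worst-case price is a polynomial number of iterations whose degree lies between $(t-17)^2$ and $(t-1)^2$. No rule for choosing the improvements avoids this.

Several questions remain open. Our lower bounds say nothing about $t=8$, the number of types in the application of Balzereit et al. What is the exact degree for small $t$? Does a bound like that of Theorem~\ref{thm:mw} hold for $k\in\{2,3\}$, for symmetric setup times, or without deadlines? Finally, our bounds concern algorithms that walk through feasible schedules. They do not exclude that another kind of algorithm finds a locally optimal schedule faster.

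\end{document}
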